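# Matrices with Restricted Isometry on Which Regularized ℓ_q Iteration with q < 1 and Small λ Fails for Every Nonincreasing Smoothing Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterative algorithm of Lai and Wang for regularized $\ell_q$ minimization, together with its constrained version. Given $q_0<1$, an order $s$ and $\delta>0$, we construct a matrix with restricted isometry constant $\delta_s\le\delta$ and a 1-sparse vector that the algorithm never approaches. One system defeats all nonincreasing sequences of smoothing parameters, all sequences of exponents at most $q_0$, and all sufficiently small penalty parameters. The start may be the pseudo-inverse solution or any basic solution other than the sparse one. The number of columns is at most exponential in a power of $s/\delta$. For continuation from the pseudo-inverse solution, with a fixed exponent and bounded reduction factors, we give a second example of polynomial size.

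**Key Words and Phrases:** Sparse Solution, $\ell_q$ Minimization, Iteratively Reweighted Least Squares, Restricted Isometry Property

**Mathematics Subject Classification:** 65K05, 90C26, 94A12

**Short Title:** Failure of Regularized $\ell_q$ Iteration

## 1 Introduction

Let $A$ be an $m\times N$ matrix of full row rank with $m<N$. A sparse solution of $A\mathbf x=\mathbf b$ is often sought through

$$\min\{\|\mathbf x\|_q^q:\ A\mathbf x=\mathbf b\},\qquad 0<q\le1. \tag{1}$$

The restricted isometry constant $\delta_s$ is the least number such that $\big|\|A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta_s\|\mathbf x\|_2^2$ for all $s$-sparse $\mathbf x$. If $\delta_{2s}<\sqrt2-1$, then (1) recovers every $s$-sparse vector (cf. [3], [6]).

Since (1) is not convex for $q<1$, Lai and Wang [8] work with

$$\min_{\mathbf x}\ \sum_{j=1}^N(\epsilon+x_j^2)^{q/2}+\frac1{2\lambda}\|A\mathbf x-\mathbf b\|_2^2 . \tag{2}$$

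They compute critical points by iterating the map

$$\mathcal T_{\epsilon,q,\lambda}(\mathbf x)=DA^T(ADA^T+q\lambda I)^{-1}\mathbf b,\qquad D=\operatorname{diag}\big[(\epsilon+x_j^2)^{1-q/2}\big]. \tag{3}$$

They take $\lambda$ very small, reduce $\epsilon$, and try several values of $q$. Their initial guesses are the pseudo-inverse solution $A^\dagger\mathbf b$, an $\ell_1$ minimizer, and basic solutions, that is, solutions supported on linearly independent columns. For $\lambda=0$, (3) is the iteratively reweighted least squares method of [4] and [5].

Let us recall what is known about reaching the sparse solution. For $q=1$ and $\lambda=0$, suitable nonincreasing rules for $\epsilon$ give global convergence under a null space property [5], [1]. A variant converges globally at a linear rate [7].

For $q<1$, the guarantees under such hypotheses are conditional. The superlinear convergence theorems in [5] and [10] need a start close to the solution. The recovery results in [8, Theorem 2.6] and [9] need the computed points to be sparse or nearly so. Experiments nevertheless suggest global convergence from $A^\dagger\mathbf b$ when $\epsilon$ is decreased well (cf. [4], [10]). One may therefore hope that the right rule for $\epsilon$ would remove the extra conditions.

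In this paper we show that no nonincreasing rule does so under a restricted isometry hypothesis independent of $N$. For all $q_0<1$, $s$ and $\delta$, Theorem 3.1 gives a matrix with $\delta_s\le\delta$ on which, for $\mathbf b=A\mathbf e_1$, the first entry of every iterate has modulus at most $\delta$. This holds for every nonincreasing sequence $\epsilon_k$, all $q_k\le q_0$ and all sufficiently small $\lambda_k$. The start may be $A^\dagger\mathbf b$ or any basic solution except $\mathbf e_1$. The matrix is fixed before the sequences are chosen, so adaptive rules are included, even those that know the answer. By the results for $q=1$, the condition $q_0<1$ cannot be relaxed.

The closest earlier example that we know is due to Aravkin, Burke and He [1]. It concerns $q=1$, the particular rule of [5], a specially chosen start, and a null space constant close to 1. They repair the failure by changing the rule. We borrow from [1] the use of repeated coordinates. We also use the familiar reading of the weights as conductances of parallel routes (cf. [12]).

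Our matrices are structured and large. We make no claim about typical random matrices, about large $\lambda$, or about schedules that both increase and drop abruptly.

In §2 we analyze one step of (3) for a family of matrices. The main example is in §3. In §4 we treat matrices of completely full rank and continuation through critical points, for which polynomial size suffices.

## 2 Analysis of One Step for a Family of Matrices

Write $\mathbf x=(u,\mathbf x')$, where $u=x_1$, and partition $\{2,\dots,N\}$ into blocks $B_0,\dots,B_n$. Let $\Lambda>1$ and $v,\sigma_1,\dots,\sigma_n>0$ with $\sum_i\sigma_i\le1/2$. Suppose that $\mathbf w^0,\dots,\mathbf w^n\in\mathbf R^{N-1}$ satisfy the following.

- **(H1)** For $i\ge1$, $\mathbf w^i$ equals $v$ on $B_i$ and $0$ elsewhere, and $v|B_i|=\Lambda$.
- **(H2)** The entries of $\mathbf w^0$ sum to $\Lambda$ over $B_0$. For $i\ge1$, they sum to $0$ over $B_i$ and have modulus at most $\sigma_iv$ there.
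- **(H3)** $(w^i_j)^2\le\|\mathbf w^i\|_2^2/\Lambda$ for all $i\ge0$ and all $j$.

These vectors are mutually orthogonal. Let the rows of $U$ be an orthonormal basis of their orthogonal complement, and define

$$A\mathbf x=\Big(u+\frac1\Lambda\sum_{j\ge2}x_j,\ U\mathbf x'\Big),\qquad \mathbf b=A\mathbf e_1 . \tag{4}$$

Then $A$ has full row rank, and the solutions of $A\mathbf x=\mathbf b$ are exactly

$$\mathbf x=\Big(u,\ t\mathbf w^0+\sum_{i=1}^n\alpha_i\mathbf w^i\Big),\qquad u+t+\sum_{i=1}^n\alpha_i=1. \tag{5}$$

Let $\Omega$ be the set of solutions with $u\ge0$, $t\ge0$ and $\alpha_i\ge-\sigma_it$ for all $i$. On $\Omega$ we have $u\le1$, $t\le2$ and $|\alpha_i|\le1$.

**Lemma 2.1** *The matrix (4) has $\delta_s\le3s/\Lambda$ for every $s$. The vector $\mathbf e_1$ is the unique minimizer of (1) for every $0<q\le1$.*

**Proof.** We have

$$\|A\mathbf x\|_2^2-\|\mathbf x\|_2^2=\frac{2u}\Lambda\sum_{j\ge2}x_j+\frac1{\Lambda^2}\Big(\sum_{j\ge2}x_j\Big)^2-\sum_{i=0}^n\frac{\langle\mathbf x',\mathbf w^i\rangle^2}{\|\mathbf w^i\|_2^2}.$$

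For an $s$-sparse unit vector, the first two terms have moduli at most $\sqrt s/\Lambda$ and $s/\Lambda^2$. Each index lies in the support of at most two of the $\mathbf w^i$. So the last sum is at most $2s/\Lambda$, by (H3) and the Cauchy–Schwarz inequality. This bounds $\delta_s$.

A solution $\mathbf x\ne\mathbf e_1$ has $\mathbf x'\neq0$ and $|1-u|\le\|\mathbf x'\|_1/\Lambda$. Hence
$$\|\mathbf x\|_q^q\ge|u|^q+\|\mathbf x'\|_1^q>|u|^q+|1-u|^q\ge1.\qquad\blacksquare$$

**Lemma 2.2** *Let $d_1,\dots,d_N>0$. Let $\mathbf x^+$ minimize $\sum_jz_j^2/d_j$ subject to $A\mathbf z=\mathbf b$, and let $E$ be the minimum. Put*

$$W=\sum_{j\in B_0}\frac{(w_j^0)^2}{d_j},\qquad V_i=\sum_{j\in B_i}\frac{v^2}{d_j},\qquad \beta_i=-\frac{v}{\sigma_iV_i}\sum_{j\in B_i}\frac{w^0_j}{d_j},\qquad f_i=\frac E{V_i}.$$

*Then $|\beta_i|\le1$, $\mathbf x^+\in\Omega$, and the coordinates (5) of $\mathbf x^+$ satisfy*

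$$u^+=Ed_1,\qquad 0<t^+\le\frac{2E}W,\qquad \alpha_i^+=\beta_i\sigma_it^++f_i. \tag{6}$$

**Proof.** The bound on $\beta_i$ follows from (H2). Substitute $\alpha_i=\beta_i\sigma_it+\varphi_i$. This completes the square on $B_i$, and the objective becomes
$$\frac{u^2}{d_1}+W't^2+\sum_iV_i\varphi_i^2\qquad\text{with } W'\ge W.$$
The constraint becomes $u+\kappa t+\sum_i\varphi_i=1$, where $\kappa=1+\sum_i\beta_i\sigma_i\in[1/2,3/2]$. The minimizer is $u=Ed_1$, $t=\kappa E/W'$, $\varphi_i=E/V_i$. ■

From now on we write $\tau=\sqrt\epsilon$, $p=2-q$ and $\langle y\rangle_\tau=(\tau^2+y^2)^{1/2}$. Each example comes with a tolerance $\zeta>0$.

**Definition 2.1** *A $(\tau,p)$-successor of $\mathbf x\in\Omega$ is a vector $\mathbf x^+$ obtained from Lemma 2.2 with $d_j=\omega_j^p$, where $\omega_j>0$ and $|\omega_j-\langle x_j\rangle_\tau|\le\zeta$ for all $j$.*

The tolerance lets us handle $\lambda>0$. We use Stewart's theorem [11]: if $A$ has full row rank, then
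$$\chi=\sup_D\|DA^T(ADA^T)^{-1}\|_2<\infty,$$
where $D$ ranges over all positive diagonal matrices.

**Lemma 2.3** *Let $\mathbf x\in\Omega$ and $\|\tilde{\mathbf x}-\mathbf x\|_\infty\le\zeta$. The weights of (3) at $\tilde{\mathbf x}$ define a $(\tau,p)$-successor $\mathbf x^+$ of $\mathbf x$, and*
$$\|\mathcal T_{\epsilon,q,\lambda}(\tilde{\mathbf x})-\mathbf x^+\|_2\le\chi\sqrt{\lambda E}.$$

**Proof.** The first assertion holds because $\langle\cdot\rangle_\tau$ is 1-Lipschitz. Let $\mathbf z=\mathcal T_{\epsilon,q,\lambda}(\tilde{\mathbf x})$. If $q\lambda=0$, then $\mathbf z=\mathbf x^+$. Otherwise $\mathbf z$ minimizes $\sum_jz_j^2/d_j+\|A\mathbf z-\mathbf b\|_2^2/(q\lambda)$. Comparison with $\mathbf x^+$ gives $\|A\mathbf z-\mathbf b\|_2^2\le\lambda E$. Finally, $\mathbf z-\mathbf x^+=DA^T(ADA^T)^{-1}(A\mathbf z-\mathbf b)$. ■

## 3 An Example for All Nonincreasing Schedules

The example has two parts. On $B_0$, the vector $\mathbf w^0$ has the same small $\ell_1$ mass at each of many dyadic scales. Its total mass is large, which gives restricted isometry. When $q<1$, however, only the scales near $\tau$ pull the iterate appreciably toward $\mathbf e_1$. This defeats slow schedules.

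The other blocks are reserve routes, with entries at many different scales. After an abrupt drop of $\tau$, several of them have much larger weights $d_j$ than the first coordinate. A finely tuned schedule can disable a block by making half of its entries vanish. We shall see that it can do so to at most one of these blocks per step, and that a bounded number of steps decides the outcome.

Fix $0<q_0<1$ and put $\gamma=1-q_0$, so that $1+\gamma\le p\le2$. Choose positive integers $a$ and $L$ with
$$a\gamma\ge6,\qquad (1+\gamma/2)^L\ge a(L+1).$$
Let $K$ be a power of two, sufficiently large in terms of $\gamma$. The letter $C$ denotes constants depending only on $\gamma$. Set

$$R=K^a,\quad c=R^{-L-5},\quad Q=R^{a(L+1)},\quad n=2K/c,$$
$$h=Q^{-3},\quad h_0=2^{1-n}h,\quad \sigma_i=hR^{-i}\ \ (1\le i\le n),\quad \zeta=\sigma_n/R .$$

These choices give

$$R^\gamma\ge K^6,\qquad cQ^\gamma\ge R,\qquad \sigma_n\le ch_0,\qquad Kn^2\le ch^{-\gamma}. \tag{7}$$

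Take $\Lambda=2K$ and $v=1$. Call the $n$ numbers $h,h/2,\dots,h_0$ *levels*. For each level $r$, the block $B_0$ has $c/r$ coordinates on which $\mathbf w^0$ equals $r$. Each $B_i$ with $i\ge1$ has $2K$ coordinates, and $\mathbf w^0$ equals $\sigma_i$ on one half and $-\sigma_i$ on the other.

Every modulus occurs at least $2K$ times in $\mathbf w^0$, so (H1)–(H3) hold. Also $\|\mathbf w^0\|_2^2\le3ch$. Let $A$ be the matrix (4).

For $\mathbf x\in\Omega$ put
$$\nu_i=\max(|\alpha_i|,\sigma_it)\le1,\qquad \theta_i=\min(|\alpha_i|,\sigma_it)/\nu_i,$$
with $\theta_i=1$ if $\nu_i=0$. On the two halves of $B_i$, the entries of $\mathbf x$ have moduli $\nu_i(1\pm\theta_i)$, in some order. If $u,t\le1/4$, the largest $\alpha_i$ is at least $1/(2n)\ge Qh$. That block therefore satisfies

$$\nu_i=\alpha_i\ge\frac1{2n}\ge Qh,\qquad\theta_i\le\frac12. \tag{8}$$

In the lemmas below, $\mathbf x^+$ is any $(\tau,p)$-successor of $\mathbf x\in\Omega$. We write $\xi=\max(\tau,u)$ and $y_i=f_i/(\sigma_it^+)$. By Lemma 2.2,

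$$\alpha_i^+=(\beta_i+y_i)\sigma_it^+,\qquad \frac E{2K}\min_{B_i}d_j\le f_i\le\frac E{2K}\max_{B_i}d_j. \tag{9}$$

**Lemma 3.1** *If $\max(\tau,\nu_i)\ge2\zeta$, then*

$$|\beta_i|\le\frac{4(\theta_i\nu_i+\zeta)}{\max(\tau,\nu_i)}. \tag{10}$$

*If $\xi\ge h_0$, $\theta_i\le1/2$ and $\nu_i\ge R\xi$, then*

$$\frac{E\nu_i^p}{18K}\le f_i\le\frac{2E\nu_i^p}K,\qquad f_i\ge\frac{(\nu_i/\xi)^p}{162K}\,u^+. \tag{11}$$

**Proof.** Let $\omega_+^p$ and $\omega_-^p$ be the harmonic means of $d_j$ over the two halves of $B_i$. Then $\omega_\pm$ is within $\zeta$ of $\langle\alpha_i\pm\sigma_it\rangle_\tau$. Since $p\le2$,
$$|\beta_i|=\frac{|\omega_+^p-\omega_-^p|}{\omega_+^p+\omega_-^p}\le\frac{|\omega_+^2-\omega_-^2|}{\omega_+^2+\omega_-^2}\le\frac{2|\omega_+-\omega_-|}{\omega_++\omega_-}.$$
Here $|\omega_+-\omega_-|\le2\theta_i\nu_i+2\zeta$ and $\omega_++\omega_-\ge2\max(\tau,\nu_i)-2\zeta$. This proves (10).

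Under the second set of hypotheses, $\nu_i/3\le\omega_j\le2\nu_i$ on $B_i$, and $\omega_1\le3\xi$. Now (11) follows from (9) and (6). ■

The next estimate is the one that defeats slow schedules.

**Lemma 3.2** *Let $u\le1/4$, $\tau'=\max(\tau,h_0)$ and $\hat\tau=\min(\tau',h)$. Then $E\le Cc\,\hat\tau\,(\tau')^{-p}$. If also $u\le\tau'$, then $u^+\le Kc\hat\tau$.*

**Proof.** Every solution $\mathbf z$ gives $E\le\sum_jz_j^2/d_j$. If $\tau\ge h$, then all $\omega_j\ge\tau/2$, and $\mathbf z=(0,\mathbf w^0)$ gives $E\le12ch\tau^{-p}$.

Now let $\tau<h$, so that $\hat\tau=\tau'$. By (7), $Kn^2\le c(\tau')^{1-p}$. If $t\le1/4$, take the block in (8) and $\mathbf z=(0,\mathbf w^i)$. Since $\omega_j\ge1/(8n)$ on that block, $E\le128Kn^2$.

If $t>1/4$, take the solution $\mathbf z$ whose coordinates (5) are $(0,t_z,\pm\sigma_1t_z,\dots,\pm\sigma_nt_z)$. The signs are chosen so that, in each $B_i$, $\mathbf z$ vanishes on a half where $|x_j|$ is smallest. Then $0<t_z\le2$. On the other half, $|z_j|\le4\sigma_i$ and $\omega_j\ge\sigma_i/8$. So the blocks with $i\ge1$ contribute at most $1024Kn$.

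At level $r$ of $B_0$ we have $z_j\le2r$ and $\omega_j\ge\max(\tau',r)/8$. Thus $B_0$ contributes at most
$$256c\sum_r\frac r{\max(\tau',r)^p}\le256c\Big(2+\frac1{1-2^{-\gamma}}\Big)(\tau')^{1-p}.$$
This proves the bound on $E$. If $u\le\tau'$, then $u^+\le E(3\tau')^p\le Cc\hat\tau\le Kc\hat\tau$. ■

**Lemma 3.3** *If $\sigma_i\le\tau$ and $|\alpha_i|\le u+\sigma_it$, then $f_i\le u^+$ and $|\alpha_i^+|\le u^++\sigma_it^+$.*

**Proof.** On $B_i$ we have $|x_j|\le u+4\tau$, so $\omega_j\le7\xi$. Also $\omega_1\ge\xi-\zeta\ge7\xi/8$. Hence (9) gives $f_i\le32Ed_1/K\le u^+$. The second assertion follows from (6). ■

Call a block $B_i$, $i\ge1$, *dominant at $\tau$* if $\theta_i\le1/2$ and $\nu_i\ge Q\max(\tau,u)$. It is then dominant at every smaller $\tau$.

**Lemma 3.4** *Let $\tau\le h$ and $\xi\ge h_0$. If $\mathbf x$ has a block dominant at $\tau$, so does $\mathbf x^+$.*

**Proof.** Let $B_i$ be dominant, and let $r$ be the smallest level with $r\ge\max(\tau,\sigma_i/Q)$. Then $r\le\max(2\tau,2\sigma_i/Q,h_0)$, so $rt\le4\nu_i/Q$. At this level $\omega_j\le6\nu_i/Q$, and therefore $W\ge cr(Q/\nu_i)^p/36$. By (6), (11) and (7),
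$$f_i\ge\frac{t^+W\nu_i^p}{36K}\ge\frac{cQ^p}{1296K}\,rt^+\ge8Qrt^+ .$$
Thus $y_i\ge8$. By (9), $\theta_i^+\le1/7$ and $\nu_i^+=\alpha_i^+\ge f_i/2$. Together with (11), this gives
$$\alpha_i^+\ge Qu^+,\qquad \alpha_i^+\ge4Q\tau t^+.$$

If $t^+\ge1/4$, then $B_i$ is still dominant. Otherwise $t^+<1/4$ and $u^+\le1/Q$, so (8) applies to the block with the largest $\alpha_j^+$. For that block, $\theta_j^+\le1/2$ and $\nu_j^+\ge\max(Qh,\alpha_i^+)\ge Q\max(\tau,u^+)$. ■

For $1\le l\le L+1$ put $\rho_l=R^{(1+\gamma/2)^{l-1}}$, so that $\rho_1=R$ and $\rho_{L+1}\ge Q$. An *$l$-reserve* of $\mathbf x$ is a set $I\subset\{1,\dots,n\}$ with $|I|\ge L+2-l$ such that
$$\theta_i\le10^lK^{-2},\qquad\nu_i\ge\rho_lu\qquad(i\in I),$$
and $\nu_i/\sigma_i$ is a nonincreasing function of $i\in I$.

**Lemma 3.5** *Let $l\le L$ and $u\ge\max(\tau,h_0)$. If $\mathbf x$ has an $l$-reserve, then $\mathbf x^+$ has an $(l+1)$-reserve.*

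**Proof.** For $i<i'$ in $I$ we have $\nu_i/\nu_{i'}\ge\sigma_i/\sigma_{i'}\ge R$. By (11),

$$\frac{y_i}{y_{i'}}\ge\frac1{36}\Big(\frac{\sigma_i}{\sigma_{i'}}\Big)^{p-1}\ge\frac{K^6}{36}>K^4. \tag{12}$$

So at most one $i\in I$ has $y_i\in[K^{-2},K^2]$. Discard it. For the remaining indices, (10) gives $|\beta_i|\le4\theta_i+K^{-2}$, and (9) leaves two cases.

- If $y_i<K^{-2}$, then $\theta_i^+=|\beta_i+y_i|\le4\theta_i+2K^{-2}$ and $\nu_i^+=\sigma_it^+\ge f_i$.
- If $y_i>K^2$, then $\theta_i^+=1/(\beta_i+y_i)\le2K^{-2}$ and $\nu_i^+=\alpha_i^+\ge f_i/2$.

In both cases $\theta_i^+\le10^{l+1}K^{-2}$. Since $\rho_l^{\gamma/2}\ge K^3$, (11) also gives
$$\frac{\nu_i^+}{u^+}\ge\frac{\rho_l^{1+\gamma}}{324K}\ge\rho_{l+1}.$$

Finally, $\nu_i^+/\sigma_i=t^+\max(1,|\beta_i+y_i|)$. Let $i<i'$ be remaining indices. If $y_{i'}<K^{-2}$, this quantity takes its least possible value $t^+$ at $i'$. If $y_{i'}>K^2$, then $y_i-1\ge y_{i'}+1$ by (12). So the ordering is preserved. ■

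We now combine these lemmas.

**Proposition 3.1** *Let $\mathbf x^0\in\Omega$ have $u=0$, and $|\alpha_i|\le\sigma_it$ for all $i$ with at most one exception. Let $\tau_0\ge\tau_1\ge\cdots>0$ and $p_k\in[1+\gamma,2]$. If each $\mathbf x^{k+1}$ is a $(\tau_k,p_k)$-successor of $\mathbf x^k$, then the first entries satisfy $u_k\le1/R$ for all $k$.*

**Proof.** If $\sigma_i\le\tau_k$, then $\sigma_i\le\tau_j$ for all $j\le k$. Hence, unless $i$ is the exceptional index, Lemma 3.3 applies at all these steps. In particular $f_i\le u_{k+1}$ in the step from $\mathbf x^k$.

We show by induction that $u_k\le1/R$ and that at least one of the following holds at time $k$.

- **(Z)** $\max(\tau_k,u_k)\le h_0$.
- **(S)** $u_k\le\tau_k$.
- **(D)** $\tau_k\le h$, and $\mathbf x^k$ has a block dominant at $\tau_k$.
- **(P$_l$)** $\tau_k\le h$, $\tau_k<u_k$, and $\mathbf x^k$ has an $l$-reserve, where $1\le l\le L+1$.

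Time $0$ satisfies (S). If (Z) holds at time $k$, Lemma 3.2 gives $u_{k+1}\le h_0$, so (Z) persists. Assume from now on that (Z) fails at time $k$.

If (D) holds, it persists by Lemma 3.4, and $u_{k+1}\le1/Q$. Condition (P$_{L+1}$) implies (D).

If (P$_l$) holds with $l\le L$, Lemma 3.5 gives an $(l+1)$-reserve of $\mathbf x^{k+1}$. This forces $u_{k+1}\le1/R$, and time $k+1$ satisfies (S) or (P$_{l+1}$).

It remains to treat (S). Here $\tau_k>h_0$. With $\hat\tau=\min(\tau_k,h)$, Lemma 3.2 gives
$$u_{k+1}\le Kc\hat\tau\le h.$$
We may assume that (S) fails at time $k+1$, so that $\tau_{k+1}<u_{k+1}\le h$. If $t_{k+1}\le1/4$, then (8) gives (D).

Suppose that $t_{k+1}>1/4$. The interval $[R^2c\hat\tau,\ \hat\tau/R]$ lies in $[\sigma_n,\sigma_1]$, and the ratio of its endpoints is $R^{L+2}$. It therefore contains $\sigma_i$ for at least $L+1$ nonexceptional indices. For these, (10) and $\theta_i\nu_i\le2\sigma_i$ give $|\beta_i|\le12/R$. Moreover,
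$$y_i\le\frac{u_{k+1}}{\sigma_it_{k+1}}\le\frac{4K}{R^2}\le\frac1R .$$
So at time $k+1$ they have $\theta_i\le13/R$ and $\nu_i=\sigma_it_{k+1}\ge Ru_{k+1}$. They form a 1-reserve, and (P$_1$) holds. ■

**Theorem 3.1** *Let $0<q_0<1$, $s\ge1$ and $0<\delta<1$. There are numbers $\lambda_0,\zeta_0>0$ and an $m\times N$ matrix $A$ of full row rank, with*
$$\delta_s\le\delta,\qquad \log N\le C(s/\delta)^C,\qquad C=C(q_0),$$
*such that the following hold for $\mathbf b=A\mathbf e_1$.*

*(a) The vector $\mathbf e_1$ is the unique minimizer of (1) for every $0<q\le1$.*

*(b) Let $\mathbf x^{(1)}$ be within $\zeta_0$, in the maximum norm, of $A^\dagger\mathbf b$ or of a basic solution other than $\mathbf e_1$. Let $\epsilon_1\ge\epsilon_2\ge\cdots>0$, $0\le q_k\le q_0$ and $0\le\lambda_k\le\lambda_0$ be arbitrary. If*
$$\big\|\mathbf x^{(k+1)}-\mathcal T_{\epsilon_k,q_k,\lambda_k}(\mathbf x^{(k)})\big\|_\infty\le\zeta_0\qquad\text{for all }k,$$
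*then $|x_1^{(k)}|\le\delta$ and $\|\mathbf x^{(k)}\|_\infty\le3$ for all $k$.*

**Proof.** Take the least permissible $K\ge2s/\delta$. Lemma 2.1 gives (a) and the bound on $\delta_s$. The bound on $N$ follows from $N\le1+2Kn+2c/h_0$.

We check that the starting points are covered by Proposition 3.1. A basic solution is the only solution supported within its support. So a basic solution other than $\mathbf e_1$ has $u=0$. If it is nonzero on both halves of some $B_i$, it equals $(0,\mathbf w^i)$. Otherwise $\alpha_i=\pm\sigma_it$ for every $i$, and then $t>0$. Both kinds of solution may serve as $\mathbf x^0$.

The vector $A^\dagger\mathbf b$ comes from equal weights in Lemma 2.2. It is a $(\tau_0,2)$-successor of $(0,\mathbf w^0)$, with all $\omega_j=\tau_0$, once $\tau_0$ is large enough. We choose such a $\tau_0\ge\sqrt{\epsilon_1}$.

Put $\zeta_0=\zeta/2$ and $\lambda_0=(\zeta h_0/(2\chi))^2$. Suppose that $\mathbf x^{(k)}$ is within $\zeta$ of the current term of a sequence of successors. That term has $u\le1/R$ by Proposition 3.1, so $E\le h_0^{-2}$ by Lemma 3.2. By Lemma 2.3, $\mathbf x^{(k+1)}$ is within $\zeta/2+\zeta_0=\zeta$ of a successor of that term.

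By induction, $|x_1^{(k)}|\le1/R+\zeta\le\delta$ for all $k$. The last bound holds because points of $\Omega$ have entries of modulus at most $2$. ■

We add three remarks.

1. Replacing $\mathbf b$ by $M\mathbf b$ with $M\ge1$ amounts to dividing $\epsilon$ by $M^2$ and $\lambda$ by $M^p$. So any prescribed bound on $\lambda_k$, such as $10^{-8}$, is covered by the signal $M\mathbf e_1$ with $M$ large.

2. The proof applies unchanged with $\langle y\rangle_\tau=\max(\tau,|y|)$, which gives the weights used in [7] and [10].

3. Monotonicity in (b) may be replaced by $\epsilon_1\ge\delta$ and $\epsilon_{k+1}\ge\delta\epsilon_k$. Indeed, $Kc\le\sqrt\delta$, so Lemma 3.2 alone propagates the inequalities $u_k\le\max(\tau_k,h_0)$ and $u_k\le h$.

## 4 Some Additional Results on Full Rank and Continuation

Several theorems in [8] assume that $A$ is of *completely full rank*, meaning that all its $m\times m$ submatrices are invertible. For a fixed small $\lambda>0$ and a fixed $q\in(0,1)$, this assumption does not prevent the failure.

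**Theorem 4.1** *Let $q_0,s,\delta$ be as in Theorem 3.1. There is $\lambda_0>0$ such that, for each $\mu>0$, some $m\times N$ matrix $A$ of completely full rank has $m\le\delta N$, $\delta_s\le\delta$, and the following property. Let $\mathbf b=A\mathbf e_1$, and iterate (3) from $A^\dagger\mathbf b$ with nonincreasing $\epsilon_k>0$, $0<q_k\le q_0$ and $\mu/q_k\le\lambda_k\le\lambda_0$. Then every iterate has $|x_1|\le\delta$.*

**Proof.** Let $A_1$ and $\lambda_0$ come from Theorem 3.1 with $\delta/2$ in place of $\delta$. By [2], there are matrices $A_2$ of full row rank with $\delta_s\le\delta/2$, with $N_2$ columns and $O(\log N_2)$ rows. For large $N_2$, the matrix $\bar A=\operatorname{diag}(A_1,A_2)$ has $m\le\delta N$ and $\delta_s\le\delta/2$. Its map (3) decouples into the map for $A_1$ and the zero map.

We claim that (3), with $\mathbf b=A\mathbf e_1$, is continuous in $A$ at $\bar A$, uniformly over the permitted parameters and $\|\mathbf x\|_\infty\le3$. Divide $D$ and $q\lambda$ by $\max(1,\epsilon^{p/2})$, which leaves (3) unchanged. Both are then bounded. Moreover, either the new $q\lambda$ is at least $\mu$, or the new $D$ is at least $I$. So the inverses in (3) are uniformly bounded near $\bar A$, and the claim follows.

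Matrices of completely full rank are dense. Choose one so close to $\bar A$ that $\delta_s\le\delta$, and that $A^\dagger\mathbf b$ and each step change by at most $\zeta_0$. Induction with Theorem 3.1(b) keeps the iterates in $\|\mathbf x\|_\infty\le3$ and proves the assertion. ■

The procedure in [8] solves (2) for each $\epsilon$ before reducing it. Fix $0<q<1$. By a *continuation* we mean a sequence $\mathbf y^0=A^\dagger\mathbf b,\mathbf y^1,\mathbf y^2,\dots$ in which $\mathbf y^l$ is a limit point of the iteration of $\mathcal T_{\epsilon_l,q,\lambda_l}$ started at $\mathbf y^{l-1}$. Here $\epsilon_l>0$ is nonincreasing and $\lambda_l>0$. The proof of [8, Theorem 2.1] shows that such limit points exist and are critical points of (2).

Each stage can be stopped at an iterate arbitrarily close to $\mathbf y^l$, and that iterate replaced by $\mathbf y^l$. A continuation is thus a subsequence of an iteration with arbitrarily small errors. Theorem 3.1 gives

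**Corollary 4.1** *For the system in Theorem 3.1, every continuation with $q\le q_0$ and $\lambda_l\le\lambda_0$ has $|y^l_1|\le\delta$ for all $l$.*

In particular, no subsequence tends to the minimizer of (1), even if $\epsilon_l,\lambda_l\to0$. Theorem 2.5 of [8] asserts such convergence for critical points, but its proof uses global minimality. The corollary shows that the assertion can fail for the very critical points that the algorithm computes.

When the reduction factors are bounded, as in [4], a much smaller example suffices.

**Theorem 4.2** *Let $0<q<1$, $s\ge1$ and $0<\delta<1$. There are $\lambda_0>0$ and an $(N-2)\times N$ matrix $A$ with*
$$\delta_s\le\delta,\qquad N\le C(q)\,(s/\delta)^{88/(1-q)},$$
*such that $\mathbf e_1$ is the unique minimizer of (1) for $\mathbf b=A\mathbf e_1$, and the following holds. Every continuation with $\epsilon_1\ge\delta$, $\epsilon_{l+1}\ge\delta\epsilon_l$ and $\lambda_l\le\lambda_0$ has $|y_1^l|\le\delta$ for all $l$.*

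**Proof.** Put $\gamma=1-q$. Let $\Lambda\ge3s/\delta$ be the least integer that is sufficiently large in terms of $\gamma$. Set
$$J=\Lambda^6,\qquad v=\frac\Lambda{2J+1},\qquad g=\Lambda^{-\lceil40/\gamma\rceil},\qquad\zeta=g^3 .$$

We use §2 with $n=1$. The block $B_0$ has $\Lambda^5g^{-2}$ coordinates, on which $\mathbf w^0$ equals $\Lambda^{-4}g^2$. The block $B_1$ has $2J+1$ coordinates, on which $\mathbf w^0$ takes the values $jg$ for $|j|\le J$. Conditions (H1)–(H3) hold with $\sigma_1=Jg/v$, and $N\le\Lambda^{88/\gamma}$. Lemma 2.1 gives the bound on $\delta_s$ and the uniqueness. Also $\|\mathbf w^0\|_2^2\le3\Lambda^{18}g^2$.

We prove three claims about points $\mathbf x\in\Omega$ and their successors.

*Claim 1. If $\tau\ge g^2/\Lambda$ and $u\le\min(\tau,g)$, then $u^+\le\min(\tau,g)/\Lambda$.*

Here $\omega_j\ge\langle x_j\rangle_\tau/2$ and $u^+\le9\tau^pE$. Testing $E$ with $(0,\mathbf w^0)$ gives $u^+\le36\|\mathbf w^0\|_2^2\le g/\Lambda$.

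If $\tau<g$, test instead with $(0,\mathbf x')/(1-u)$. Each coordinate of $B_1$ contributes at most $C$, so $E\le C(\Lambda^{-3}g^2\tau^{-p}+J)$. Hence
$$u^+\le C\tau(\Lambda^{-2}+\Lambda^6g^\gamma)\le\tau/\Lambda.$$

*Claim 2. If $g^2/\Lambda\le\tau\le g^2$ and $\mathbf x$ is within $\zeta$ of a critical point of (2), then $t<1/2$.*

Let $\psi(y)=y(1+y^2)^{-p/2}$. It is 1-Lipschitz, and $|\psi(y)|\le\min(1,|y|^{-\gamma})$. At a critical point, the gradient of the first term of (2) is orthogonal to the null vector $(0,\mathbf w^0-\mathbf w^1)$. Therefore
$$\Lambda\,\psi\Big(\frac{g^2t}{\Lambda^4\tau}\Big)\le2v\sum_{|j|\le J}\Big|\psi\Big(\frac{v\alpha_1+jgt}\tau\Big)\Big|+\frac{3\Lambda\zeta}\tau .$$

Suppose that $t\ge1/2$. The left side is at least $\Lambda^{-3}/4$. All but at most one of the numbers $v\alpha_1+jgt$ have modulus at least $g/4$. So the right side is at most
$$2v+2\Lambda(4g)^\gamma+3\Lambda^2g\le C\Lambda^{-5},$$
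a contradiction.

*Claim 3. If $\tau\le g^2$, $u\le g^2$ and $t\le1/2$, then $u^+\le g^2$ and $t^+\le1/2$.*

Now $\alpha_1\ge1/4$, so $\omega_j\ge v/8$ on $B_1$. Testing with $(0,\mathbf w^1)$ gives $E\le CJ$. On the first coordinate and on $B_0$ we have $\omega_j\le3g^2$, so $W\ge\Lambda^{-3}g^{-2\gamma}/9$. By (6),
$$u^+\le C\Lambda^6g^{2+2\gamma}\le g^2,\qquad t^+\le C\Lambda^9g^{2\gamma}\le1/2.$$

In Claims 1 and 3, $E$ is bounded by a constant depending only on $A$. So for small $\lambda_0$, Lemma 2.3 lets us follow the continuation within $\zeta$ by successors, stopping each stage within $\zeta/2$ of its limit point.

The start has $u\le\|\mathbf w^0\|_2^2\le g\le\tau_1$. Also $\tau_{l+1}\ge\tau_l/\Lambda$. Thus Claim 1 applies through the first stage with $\tau_l\le g^2$, or forever if there is no such stage. At the end of that stage, Claim 2 gives $t<1/2$, and Claim 3 applies from then on. Hence $|y_1^l|\le g+\zeta\le\delta$ for all $l$. ■

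We do not know whether a matrix of polynomial size can defeat all nonincreasing schedules at once.

## References

[1] A. Aravkin, J. V. Burke and D. He, IRLS for sparse recovery revisited: examples of failure and a remedy, arXiv:1910.07095, 2019.

[2] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008), 253–263.

[3] E. J. Candès, The restricted isometry property and its implications for compressed sensing, C. R. Math. Acad. Sci. Paris 346 (2008), 589–592.

[4] R. Chartrand and W. Yin, Iteratively reweighted algorithms for compressive sensing, Proc. IEEE ICASSP, 2008, 3869–3872.

[5] I. Daubechies, R. DeVore, M. Fornasier and C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, Comm. Pure Appl. Math. 63 (2010), 1–38.

[6] S. Foucart and M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (2009), 395–407.

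[7] C. Kümmerle, C. Mayrink Verdun and D. Stöger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, NeurIPS 2021, arXiv:2012.12250.

[8] M.-J. Lai and J. Wang, An unconstrained $\ell_q$ minimization with $0<q\le1$ for sparse solution of underdetermined linear systems, SIAM J. Optim. 21 (2011), 82–101. Theorem numbers refer to the preprint of November 9, 2010.

[9] M.-J. Lai, Y. Xu and W. Yin, Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization, SIAM J. Numer. Anal. 51 (2013), 927–957.

[10] L. Peng, C. Kümmerle and R. Vidal, Global linear and local superlinear convergence of IRLS for non-smooth robust regression, NeurIPS 2022, arXiv:2208.11846.

[11] G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989), 189–193.

[12] D. Straszak and N. K. Vishnoi, IRLS and slime mold: equivalence and convergence, arXiv:1601.02712, 2016.
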